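# The Exact Utility–Delay–Convergence Trade-off of Linear Momentum on Large Resource-Sharing Rings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum weights were brought into queue-based network control with the promise of a three-way trade-off between utility, delay and convergence speed. We determine this trade-off for linear rules on large rings. In our model, neighboring users share service, channels fade independently, the default schedule is optimal on average, and utility accrues slot by slot. Each weight is a linear filter of the user's own queue with $m$ memory registers; Nesterov and heavy-ball weights have $m=1$. Service is shifted in proportion to weight differences, with bounded variance. We prove that rate variance $1/K$, queue standard deviation $D$, and convergence time $T$ after a common change in capacity are jointly attainable if and only if, up to constants depending on $m$,

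$$D\gtrsim K^{\frac1{4m+6}},\qquad T\gtrsim K^{\frac{2m+2}{4m+3}},\qquad T^3D^{2m}\gtrsim K^2 .$$

A clipped version of the optimal rule realizes this frontier on the physical queues, up to logarithms, with utility gap $O(1/K)$ and no dropping. Its convergence guarantee is for symmetric networks. With $\Theta(\log K)$ registers and $\Omega(\sqrt K\log^3K)$ users, it needs buffers of size $O(\log^3K)$ and $\tilde O(\sqrt K)$ slots. Both bounds are within polylogarithmic factors of optimal among all local policies on the ring. In contrast, monotone memoryless rules with a stable step size need root-mean-square backlog $\tilde\Omega(K^{1/6})$, even if they are nonlinear.

## 1. INTRODUCTION

Queue-length-based control uses queue lengths as weights for scheduling and admission. It needs no statistics and only local messages, but a small utility gap comes with long queues and slow convergence. Liu [1], following the heavy-ball proposal in [2], added a Nesterov momentum term to the weights. That work argues that momentum allows any two of utility, delay and convergence speed to be improved at the expense of the third. It also asks for other Nesterovian variants and for tight queue-length bounds.

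There is reason to doubt that momentum helps in steady state. For a fixed problem and a small step size, stochastic momentum behaves like the plain gradient method with a rescaled step [8]. Moreover, $\tilde O(\sqrt K)$ backlog at gap $1/K$ can be reached in other ways [4–6], and the exponent $1/2$ is optimal for a single link with strictly convex cost [3]. So it has been unclear whether momentum changes any exponent of the trade-off, and what the three-way frontier is.

We answer both questions for a family of large networks. When many users can lend service to their neighbors, a channel fluctuation can be spread over space as well as over time. Without momentum it spreads by diffusion. With momentum it can travel as a wave, and each register of memory sustains that wave over one more range of time scales. Our contributions, all for the model of Section 3, are the following.

- For every $m$, we find the exact frontier of linear rules with $m$ registers on the infinite ring. The converse covers all such weight filters, combined with any rational admission filter. One Nesterov-type register lowers the delay exponent from $1/6$ to $1/10$, or the convergence exponent from $2/3$ to $4/7$, but cannot do both.
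- We give an algorithm that follows this frontier, up to logarithms, under hard capacity and buffer limits. Each user sends one number per slot to its neighbors. The utility and buffer guarantees allow heterogeneous users and, with three-hop messages, any connected topology. The convergence guarantee assumes symmetric users.
- With $\Theta(\log K)$ registers, the trade-off essentially disappears. Delay and convergence time are then both within polylogarithmic factors of lower bounds that hold for arbitrary local policies.
- We show that nonlinearity does not replace memory. No monotone memoryless rule with a stable step size beats the delay exponent $1/6$.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents the algorithm, the theorems and their proofs. Section 5 treats general topologies and Section 6 concludes. No theorem of [1] or [2] is used.

**Notation:** We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the model constants of Section 3, but never on $N$ or $K$. They depend on $m$ only in Theorem 2. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log K$, and $[y]_a^b$ is the projection of $y$ onto $[a,b]$. For a causal filter $G(z)=\sum_{t\ge0}g_tz^{-t}$ we put $\|G\|^2=\sum_tg_t^2$.

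## 2. RELATED WORK

**Delay and Convergence:** Berry and Gallager [3] proved the square-root law for one link. It is met up to logarithms by drift steering [4], by place-holder bits [5], and by learning the multipliers [6]. These analyses fix the network and let $K$ grow. Neely [7] obtained near-optimal backlog and convergence time together for one link with piecewise linear cost. Trade-offs between speed and noise for two-step momentum on quadratics are studied in [9].

**Pooling over Space:** The closest work is by Kanoria, Montanari, Tse and Zhang [10], on storage and transmission in power grids. On a line, their centralized linear-quadratic controller reaches cost $1/K$ with storage of order $\log^2K$, and they give lower bounds. Thus polylogarithmic buffers are already known for a *nonlocal* controller, with a better logarithmic power than ours. We borrow from [10] the device of running a virtual linear system and clipping it. What is new here is locality, the exact dependence on memory, and the joint frontier with convergence time.

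For consensus on lattices, fixed local controllers with zero or one extra state have the same variance scaling [11, 12]. Our filters are tuned to $K$, so there is no conflict with those results. Second-order diffusion accelerates static load balancing [13]. For balls and bins on a cycle, a nonlocal rule has polylogarithmic gap [14], whereas endpoint-local monotone rules are limited by diffusive spreading [15]. Theorem 4 rests on the same principle as [15].

**Momentum as a Filter: A Primer:** Without its projection, the update of [1] is
$$w[t+1]=(1+\beta)(w[t]+\Delta q[t])-\beta(w[t-1]+\Delta q[t-1]).$$
Summing over $t$ from zero initial conditions gives
$$w[t]=q[t]+\beta y[t],\qquad y[t]=\beta y[t-1]+q[t].$$
So Nesterov weights apply the one-pole filter $1+\beta z/(z-\beta)$ to the queue length. Heavy-ball weights apply $z/(z-\beta)$. Banks of momenta have been used in machine learning [16], and geometrically spaced poles are the classical way to approximate a fractional integrator [17]. Our converse is in the spirit of Bode's gain–phase relation [18].

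## 3. NETWORK MODEL AND PROBLEM FORMULATION

**Network model:** There are $N\ge3$ users on a ring, indexed modulo $N$. In slot $t$ the channel gives user $n$ a *default service* $s_n^\circ[t]\in[2c,s^{\max}]$, where $c>0$. These variables are independent across users and slots. Their law may depend on $n$ but not on $t$, and their mean is $\bar a_n$.

After observing the channel, the scheduler moves $u_n[t]\in[-c,c]$ units of service from user $n+1$ to user $n$:
$$s_n[t]=s_n^\circ[t]+u_n[t]-u_{n-1}[t].$$
For example, each user may have a private fading link and share a server of capacity $2c$ with each neighbor. User $n$ admits $a_n[t]\in[0,a^{\max}]$, where $a^{\max}\ge2s^{\max}$. The queues start empty and obey
$$q_n[t+1]=\{q_n[t]+a_n[t]-s_n[t]\}^+.\tag{1}$$

**Utility gap:** The utilities are increasing, with $0<\phi\le-U_n''\le\Phi$. We assume that the default schedule is optimal on average, that is, $U_n'(\bar a_n)=p>0$ for all $n$. Shifts preserve total service. Hence, by concavity, no stable policy has long-run utility above $\sum_nU_n(\bar a_n)$. The *gap* in slot $t$ is
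$$\frac1N\sum_n\mathbb E\{U_n(\bar a_n)-U_n(a_n[t])\}.$$

We charge utility slot by slot, as [3] does for power. Our upper bounds therefore also hold for the utility of time averages used in [1]. Under that weaker objective the present model would be trivial, since $a_n=s_n^\circ$ would be optimal.

A network is *symmetric* if all users have the same utility and the same law of $s_n^\circ$. The optimality assumption then holds automatically.

**Linear rules:** Let $F(z)$ and $M(z)$ be real, rational, causal filters. The associated linear rule runs a virtual queue $x_n$, measured from a target level:
$$\begin{aligned}&w_n=Fx_n,\qquad j_n=w_n-w_{n+1},\qquad r_n=-Mx_n,\\&x_n[t+1]=x_n[t]+r_n[t]-s_n^\circ[t]-j_n[t]+j_{n-1}[t].\end{aligned}\tag{2}$$
Here $w_n$ is the weight, $j_n$ the requested shift and $r_n$ the requested rate. The rule has *order $m$* if $F$ has at most $m$ poles. The degree of $M$ is unrestricted. Adding a nominal rate to $r_n$ changes none of the quantities below.

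The spatial Fourier mode $k$ has Laplacian eigenvalue $\lambda=4\sin^2(k/2)$ and transfer function
$$H_\lambda=\frac1{A+\lambda F},\qquad A(z)=z-1+M(z).$$
Let $\langle\cdot\rangle$ be the average over the $N$ modes, or over uniform $k\in[0,\pi]$ when $N=\infty$. For noise of unit variance, the steady-state variances of $x_n$, $j_n$ and $r_n$ are
$$V_x=\langle\|H_\lambda\|^2\rangle,\qquad V_j=\langle\lambda\|FH_\lambda\|^2\rangle,\qquad V_r=\langle\|MH_\lambda\|^2\rangle.$$
If all mean capacities jump by one unit, the mean mismatch $\chi[t]$ between capacity and rate has transform $z/A(z)$.

**Problem formulation:** A linear rule *attains* $(K,D,T)$ if, for $N=\infty$,
$$V_r\le1/K,\qquad V_x\le D^2,\qquad V_j\le c^2,\qquad\sum_{t\ge0}|\chi[t]|\le T.\tag{3}$$
These four conditions measure the utility gap, the delay, the use of shared capacity, and the convergence time. In particular, an exponential envelope $|\chi[t]|\lesssim e^{-t/T}$ implies the last one up to a constant. We ask which triples are attainable with order $m$, and whether the physical system (1) can realize them.

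## 4. A MULTI-SCALE MOMENTUM APPROACH

### 4.1 The Algorithm

**Algorithm 1: Multi-Scale Momentum for Joint Admission and Scheduling.**

**Initialization:**

1. Choose $K$, an integer $m\ge0$, and $\rho\ge2$ with
$$K^{1/(2m+3)}\le\rho\le K^{2/(4m+3)}.\tag{4}$$
2. With sufficiently large constants $C_0$ and $C_1$, set $\ell=C_0\ln K$ and $b=C_1\ell^3\sqrt\rho$. Set
$$\gamma_i=\ell^{-5}\rho^{-i-1}\ \ (0\le i\le m),\qquad f=\ell^{-2},\qquad g=f\gamma_0,$$
$$\nu=\ell^{-5}(\rho^m/K^2)^{1/3},\qquad\mu=1-\nu,\qquad\kappa_1=\frac{\nu^2}{1+\mu+\mu^2},\qquad\kappa_2=(1+\mu)^3\kappa_1.$$
3. Start all virtual queues and registers at zero.

**Main Loop:**

4. *Momentum weights:* For $1\le i\le m$, put $y_{n,i}[t]=(1-\gamma_i)y_{n,i}[t-1]+x_n[t]$. Send $w_n[t]=fx_n[t]+g\sum_iy_{n,i}[t]$ to both neighbors.
5. *Scheduler:* Put $j_n=w_n-w_{n+1}$ and $u_n=[j_n]_{-c}^{c}$.
6. *Rate filter:* Put $h_n[t]=h_n[t-1]+x_n[t]$ and $h_n'[t]=\mu^3h_n'[t-1]+x_n[t]$. Let $r_n=-\kappa_1h_n-\kappa_2h_n'$, and update $x_n$ by (2).
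7. *Admission:* With the target $\hat q_n=b+[x_n]_{-b}^{b}$, admit
$$a_n[t]=\big[\hat q_n[t+1]-q_n[t]+s_n[t]\big]_0^{a^{\max}}.$$

The virtual part of the algorithm is the order-$m$ rule
$$F=f+\sum_{i=1}^m\frac{gz}{z-1+\gamma_i},\qquad M=\frac{\kappa_1z}{z-1}+\frac{\kappa_2z}{z-\mu^3}.\tag{5}$$
For $m=1$, $F$ is the Nesterov filter with a free ratio between its two terms. The algorithm does not use the means $\bar a_n$. Condition (4) is equivalent to $\gamma_m/\rho\le\nu\le\gamma_m$. Together with $\rho\ge2$, it also gives $m+1\le\ell$ for large $K$.

### 4.2 Main Theoretical Results

Our first result concerns the physical queues.

**Theorem 1 (Utility, delay and convergence).** *Let $K$ be sufficiently large and $N\ge\ell^3\rho^{m+1}$. Under Algorithm 1:*

*(i) Every queue always satisfies $q_n[t]\le2b=O(\sqrt\rho\,\log^3K)$, and no admitted data is dropped.*

*(ii) For all sufficiently large $t$, the gap is $O(1/K)$, and $\mathbb E(a_n[t]-\bar a_n)^2=O(1/K)$ for every $n$.*

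*(iii) In a symmetric network, (ii) holds for all $t\ge t_0$, where $t_0=O\big((K^2/\rho^m)^{1/3}\log^6K\big)$.*

Taking $m=\lfloor(\log_2K-3)/2\rfloor$ and $\rho=K^{1/(2m+3)}\in[2,4]$ gives buffers $O(\log^3K)$ and $t_0=O(\sqrt K\log^6K)$. For this choice, $N\ge\ell^3\sqrt K$ suffices.

The second result is the main one. It shows that the curve traced by $\rho$ is the entire frontier.

**Theorem 2 (Exact three-way frontier).** *Fix $m\ge0$. If a linear rule of order $m$ attains $(K,D,T)$, then*
$$D\gtrsim K^{\frac1{4m+6}},\qquad T\gtrsim K^{\frac{2m+2}{4m+3}},\qquad T^3D^{2m}\gtrsim K^2.\tag{6}$$
*Conversely, if $K$ is large and (6) holds with $\ge$ in place of $\gtrsim$, then a rule of the form (5) attains $(K,O(D),O(T))$.*

The remaining results allow nonlinear policies. They concern the *test ring*, the symmetric ring with $s_n^\circ=\bar a\pm\sigma$ equiprobably, for a fixed $\sigma>0$. The *long-run gap* is the upper limit of the time-averaged gap. The *RMS backlog* is the square root of the upper limit of $\mathbb Eq_n[t]^2$, averaged over users and time.

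**Theorem 3 (Limits for arbitrary policies).** *Let $K$ be large.*

*(i) On the test ring, every policy with long-run gap at most $1/K$ has RMS backlog $D\gtrsim\log K+\sqrt K/N$.*

*(ii) Call a policy local if $a_n[t]$ depends only on independent randomness and on the channels seen by slot $t$ within $t$ hops of $n$. Suppose that a local policy has $\mathbb E(a_n[t]-\bar a_n)^2=O(1/K)$ in a given slot $t$, on all symmetric rings whose default service takes the two values of the test ring. Then $t\gtrsim\sqrt K$.*

**Theorem 4 (Nonlinear memoryless rules).** *On the test ring, let $u_n=\varphi(q_n-q_{n+1})$ and $a_n=\psi(q_n)$, where $\varphi$ is nondecreasing, $\psi$ is nonincreasing, and $4\operatorname{Lip}\varphi+\operatorname{Lip}\psi\le3/2$. If the long-run gap is at most $1/K$ and $K$ is large, then the RMS backlog satisfies $D\gtrsim K^{1/6}/\log^{2/3}K$.*

### 4.3 Discussions

**1) The frontier:** Table 1 lists the endpoints of (6). For $m=0$ they coincide. For each $m\ge1$ there is a real trade-off along $T^3D^{2m}\asymp K^2$. As $m$ grows, the exponents of both endpoints tend to those of Theorem 3.

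**Table 1: Pairs $(D,T)$ at gap $1/K$.**

| Registers | Lowest delay | Fastest convergence |
|---|---|---|
| $0$ | $(K^{1/6},K^{2/3})$ | the same |
| $1$ | $(K^{1/10},K^{3/5})$ | $(K^{1/7},K^{4/7})$ |
| $2$ | $(K^{1/14},K^{4/7})$ | $(K^{1/11},K^{6/11})$ |
| $m$ | $(K^{\frac1{4m+6}},K^{\frac{m+2}{2m+3}})$ | $(K^{\frac1{4m+3}},K^{\frac{2m+2}{4m+3}})$ |

**2) Intuition:** Where $F$ acts as an integrator, (2) is a wave equation. Long waves are weakly damped, and their ringing uses both buffer space and shared capacity. This limits each pole to raising the effective diffusion coefficient by a factor of $D^2$. In $T$ slots a user then pools with about $D^m\sqrt T$ others, and so averages $D^mT^{3/2}$ channel samples. Rate variance $1/K$ needs $K$ samples, which gives the last inequality in (6).

**3) Scope:** By Theorem 3(i), no policy improves the exponent $1/2$ for fixed $N$. The same bound shows that the size condition in Theorem 1 is necessary, up to logarithms, at the low-delay endpoint. Theorem 2 concerns the unclipped recursion (2). Neither it nor Theorem 4 covers the discontinuous MaxWeight scheduler used in [1], although Theorem 3 does.

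### 4.4 Proofs of the Main Theorems

The achievability statements use the following estimate, which is proved in Appendix A.

**Proposition 1.** *There is an absolute constant $\ell_0$ with the following property. Let $\rho\ge2$ satisfy (4), and define (5) using any $\ell\ge\max\{m+1,\ell_0\}$. For every $\lambda\in[0,4]$, the filters $H_\lambda$, $FH_\lambda$ and $MH_\lambda$ are stable, and their values at $z=1$ are $0$, $0$ and $1$. If $\ell^3\rho^{m+1}\le N\le\infty$, then, with absolute constants,*
$$V_x\lesssim\ell^5\rho,\qquad V_j\lesssim1/\ell,\qquad V_r\lesssim1/(\ell^6K),\qquad|\chi[t]|\lesssim e^{-\nu t/2}.$$

**Proof of Theorem 1.**

*Step 1): The buffer bound.* If $a_n[t]=0$, the queue does not grow. Otherwise $q_n[t+1]\le\hat q_n[t+1]\le2b$. This proves (i).

*Step 2): The virtual system.* By Proposition 1, $\mathbb Ex_n[t]$, $\mathbb Ej_n[t]$ and $\mathbb Er_n[t]-\bar a_n$ tend to zero. Thus all three are at most $1/K$ in absolute value from some time $t_1$ on.

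In a symmetric network the means involve only $\lambda=0$. Then $\mathbb Ej_n=0$ and $\mathbb Er_n[t]=\bar a_n(1-\chi[t])$. Since $\sum_t\chi[t]=H_0(1)=0$, we also have $\mathbb Ex_n[t]=\bar a_n\sum_{\tau\ge t}\chi[\tau]$. As $1/\nu\lesssim K$, we may take $t_1=O(\ell/\nu)$.

The centered variables $x_n[t]$, $j_n[t]$ and $r_n[t]$ are linear combinations of independent bounded noises. By Parseval's identity, their squared coefficients sum to at most $V_x$, $V_j$ and $V_r$, respectively. Call slot $t$ *good* for user $n$ if
$$|x_n[t]|,\ |x_n[t+1]|\le b,\qquad|j_n[t]|,\ |j_{n-1}[t]|\le c,\qquad|r_n[t]-\bar a_n|\le c.$$
For large $C_0$ and $C_1$, Hoeffding's inequality shows that each slot $t\ge t_1$ fails to be good with probability $O(K^{-3})$.

*Step 3): Tracking.* Put $e[t]=q_n[t]-\hat q_n[t]$, so that $|e[t]|\le2b$. In a good slot, $\hat q_n[t+1]-\hat q_n[t]=r_n-s_n$. Hence
$$a_n=[r_n-e[t]]_0^{a^{\max}},\qquad q_n[t+1]=\{\hat q_n[t+1]+e[t]+a_n-r_n\}^+.$$
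Since $r_n\in[c,a^{\max}-c]$ and $\hat q_n\ge0$, it follows that $|e[t+1]|\le\{|e[t]|-c\}^+$.

Thus $a_n[t]=r_n[t]$ whenever slot $t$ and the preceding $\lceil2b/c\rceil$ slots are all good. Since $b\lesssim K$, a union bound gives $\Pr\{a_n[t]\ne r_n[t]\}\lesssim K^{-2}$ for all $t\ge t_0:=t_1+\lceil2b/c\rceil$.

We also have $\mathbb E(r_n-\bar a_n)^2\lesssim1/K$, and $a_n$ is bounded. Using Cauchy–Schwarz on the event $a_n\ne r_n$, we obtain
$$\mathbb E(a_n-\bar a_n)^2\lesssim1/K,\qquad|\mathbb Ea_n-\bar a_n|\lesssim1/K.$$
Taylor's theorem now bounds the gap by $O(1/K)$. Finally, $b\lesssim\ell/\nu$, which gives (iii). ∎

**Proof of Theorem 2.** Steps 1–6 prove (6), and Step 7 proves achievability. Since $D,T\ge1$ always, we may assume that $K$ is large. Write $\zeta=z-1$.

*Step 1): The envelope of $F$.* Write $F=\kappa_0\prod_j(\zeta-\zeta_j)/\prod_i(\zeta-\pi_i)$ in lowest terms. There are at most $m$ poles and, by causality, at most $m$ zeros. Define
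$$\Psi(r)=|\kappa_0|\,\frac{\prod_j\max\{r,|\zeta_j|\}}{\prod_i\max\{r,|\pi_i|\}},\qquad S(r)=\sqrt{r\Psi(r)}.$$
Changing $r$ by a constant factor changes $\Psi$ by at most a constant factor. (The case $F\equiv0$, with $\Psi\equiv0$, is ruled out in Step 3.)

The moduli of the zeros and poles cut $(0,\infty)$ into open intervals, which we call *bands*. On a band $(r_-,r_+)$ we have $\Psi(r)=|\kappa|r^\alpha$ and
$$F=\kappa\zeta^\alpha\big(1+O(r_-/|\zeta|+|\zeta|/r_+)\big)\tag{7}$$
for $2r_-\le|\zeta|\le r_+/2$. The *slope* $\alpha$ is the number of zeros minus the number of poles of modulus at most $r_-$. The coefficient $\kappa$ is real, because nonreal roots come in conjugate pairs.

Call a scale $r\le1$ *regular* if it is at least a large constant factor away from all band endpoints, and the circle $|\zeta|=r$ contains no pole of $M$. Choose the constant so that the relative error in (7) is at most $1/10$ for $r/2\le|\zeta|\le2r$. The irregular scales have total measure $O(1)$ with respect to $dr/r$.

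*Step 2): Test points.* At a point $z$, define
$$X=\langle|A+\lambda F|^{-2}\rangle,\qquad J=\langle\lambda|F|^2|A+\lambda F|^{-2}\rangle,\qquad W=|M|^2X,\qquad d=\min_{0\le\lambda\le4}|A+\lambda F|.$$

**Lemma 1.** *Wherever $F$ and $M$ are finite:*

*(a) $X(1+J)\gtrsim d^{-2}$.*

*(b) $(|\zeta|+|M|)^2X\gtrsim\min\{1,(|\zeta|/|F|)^{1/2}\}$.*

*(c) If $|A|\le|F|$ and $d>0$, then $J\gtrsim(|A||F|)^{1/2}/d$.*

*Proof.* The law of $\lambda$ has density at least $1/(2\pi\sqrt\lambda)$ on $[0,4]$. Let $\lambda_0$ attain the minimum $d$.

(a) If $d>|F|$, then $|A+\lambda F|\le5d$ for all $\lambda$, so $X\gtrsim d^{-2}$. Otherwise $|A+\lambda F|\le2d$ on an interval of length $d/|F|$ next to $\lambda_0$. Cauchy–Schwarz then gives
$$\sqrt{XJ}\ge\frac1{2\pi}\int_0^4\frac{|F|\,d\lambda}{|A+\lambda F|^2}\gtrsim\frac1d.$$
The integral diverges when $d=0$.

(b) Use $|A+\lambda F|\le|\zeta|+|M|+k^2|F|$, and keep only $k^2\le\min\{1,(|\zeta|+|M|)/|F|\}$.

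(c) Put $\lambda_1=|A|/|F|$. If $d\ge|A|/4$, take the interval $[\lambda_1,2\lambda_1]$. Otherwise $\lambda_0\ge3\lambda_1/4$, and we take $[\lambda_0-d/|F|,\lambda_0]$. In both cases the interval has length at least $d/|F|$, and on it $\lambda\ge\lambda_1/2$ and $|A+\lambda F|\le12d$. Hence $J\gtrsim\sqrt{\lambda_1}\,|F|/d$. ∎

Let $r$ be regular. We use two kinds of *test points* at scale $r$, at which
$$X\lesssim D^2/r,\qquad J\lesssim1/r,\qquad W\lesssim1/(Kr).\tag{8}$$

- Every point of the arc $|\zeta|=r$, $|\arg\zeta|\le5\pi/12$, is a test point. There $|z|\ge1+r/4$, so (8) follows from (3) and the bound $|G(z)|^2\le\|G\|^2/(1-|z|^{-2})$.
- Some point $z=e^{i\omega}$ with $\omega\in[r,2r]$, other than a pole of $M$, is a test point. This follows from (3), Parseval's identity and Markov's inequality.

At every test point, $|\zeta|\asymp r$ and $|F|\asymp\Psi(r)$. Combining (8) with Lemma 1 gives three facts.

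**(P1)** We have $d\gtrsim r/D$ and $|M|\lesssim d/(r\sqrt K)$, by part (a). Let $r_1$ be a large constant multiple of $K^{-1/2}$. For $r\ge r_1$ we get $|M|\le d/20\le|A|/20$. Hence $|M|\le|\zeta|/19$ and $|A|\asymp r$.

**(P2)** If $r\ge r_1$ and $|A|\le|F|$, then $d\gtrsim rS(r)$, by part (c).

**(P3)** Suppose that $Kr$ exceeds a large constant, and that either $|M|\ge r/10$ or $r\le1/(D\sqrt K)$. Then $S(r)\gtrsim Kr^2$. Indeed, in both cases the left side of (b) is $O(1/(Kr))$. So the minimum in (b) is less than $1$, and $r/|F|\lesssim(Kr)^{-2}$.

*Step 3): The gain that is required.* Put
$$r_*=\max\{1/T,\ 1/(D\sqrt K)\},\qquad S_*=Kr_*^2.$$
If $r_*\lesssim1/K$, then $T\gtrsim K$ and $D\gtrsim\sqrt K$, and (6) holds. So assume that $Kr_*$ exceeds a sufficiently large constant.

Take a regular $r\asymp r_*$ with $r\le r_*/2$, and the test point $\zeta=r$. Suppose first that $r_*=1/T$. Then $|z/A|\le\sum_t|\chi[t]|\le T$, so $|A|\ge2r$ and $|M|\ge r$. By (P1), this forces $r<r_1$. In the other case, $r\le1/(D\sqrt K)\le K^{-1/2}$.

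In both cases (P3) applies, and we obtain
$$r_*\lesssim K^{-1/2},\qquad S(r_*)\gtrsim S_*,\qquad\text{that is,}\quad\Psi(r_*)\gtrsim K^2r_*^3.\tag{9}$$
Set $R=\max\{2,\min\{D,1/S_*\}\}$. We have $1/(r_*\sqrt K)\le D$. Also $1/(r_*\sqrt K)=S_*^{-1/2}\lesssim1/S_*$, because $S_*\lesssim1$. Therefore
$$r_1/r_*\lesssim R.\tag{10}$$
Steps 4–6 will show that $\Psi(r_*)\lesssim R^{2m}$.

*Step 4): Steep bands.* Consider a regular scale $r\asymp1$ with $r\le1/4$. By (P1), $d\le|A|\asymp1$. Either $|F|<|A|$, or (P2) gives $S(r)\lesssim1$. In both cases $\Psi(r)\lesssim1$.

Hence, for a large constant $C_2$, there is a smallest $r^\circ\in[r_*,1/4]$ with $\Psi(r^\circ)\le C_2$. If $r^\circ=r_*$, the claimed bound on $\Psi(r_*)$ holds. Otherwise $\Psi\ge C_2$ on $[r_*,r^\circ]$. Take $C_2$ so large that $|F|\ge10$ at all test points at these scales.

Call a band *steep* if $\alpha\le-2$, or if $\alpha=-1$ and $\kappa<0$. Let $r\in[r_*,r^\circ]$ be regular and lie in a steep band. We claim that $|M|\ge r/10$ somewhere on its test arc.

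Suppose not. Then the argument of $A/F$ differs from that of $\zeta^{1-\alpha}/\kappa$ by less than $0.21$ along the arc. If $\alpha\le-2$, this argument increases by at least $5\pi/2-0.42>2\pi$, so $A/F$ is a negative real number somewhere on the arc. If $\alpha=-1$ and $\kappa<0$, it is negative at $\zeta=r$. Since $|A|\le|F|$, we get $d=0$ at that point, contradicting (P1).

The claim, (P1) and (P3) now give
$$r<r_1\quad\text{and}\quad S(r)\gtrsim S_*\qquad\text{for all regular }r\in[r_*,r^\circ]\text{ in steep bands.}\tag{11}$$

The function $S$ is nondecreasing on all other bands, and it changes by at most a constant factor over the irregular scales. Together with (9) and (11), this yields
$$S(r)\gtrsim S_*\qquad\text{for all }r\in[r_*,r^\circ].\tag{12}$$

*Step 5): Bands of slope $-1$ are short.* Let such a band meet $[r_*,r^\circ]$ in an interval with endpoints $r'<r''$. We show that $r''/r'\lesssim R^2$.

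Suppose that $r''/r'=(QR)^2$ with $Q$ large. Choose a regular $r$ within a factor of $2$ of $\sqrt{r'r''}=QRr'$. By (10), $r\ge r_1$, so (11) forces $\kappa>0$. Also $r\lesssim1/(QR)$.

At the test point $z=e^{i\omega}$ of scale $r$, equation (7) gives
$$\zeta=i\omega\Big(1+O\big(\tfrac1{QR}\big)\Big),\qquad F=\frac\kappa{i\omega}\Big(1+O\big(\tfrac1{QR}\big)\Big).$$
Choose $\lambda=\omega^2/\kappa$. This lies in $[0,4]$, since $\kappa=r\Psi(r)\ge C_2r$. The leading terms cancel, so $|\zeta+\lambda F|\lesssim r/(QR)$. As $|M|\le d/20$, it follows that $d\lesssim r/(QR)$.

On the other hand, (P1), (P2) and (12) give
$$d\gtrsim r\max\{1/D,S_*\}\ge r/R.$$
This is a contradiction when $Q$ is large.

*Step 6): Each pole contributes at most $R^2$.* We have
$$\ln\Psi(r_*)=O(1)+\int_{r_*}^{r^\circ}(-\alpha)\,\frac{dr}r.$$
Bands with $\alpha\ge0$ contribute nothing positive. By (11), bands with $\alpha\le-2$ contribute $O(1)$ above $r_1$.

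Let $n_1$ be the number of bands of slope $-1$ that meet $[r_1,r^\circ]$. By Step 5, each contributes at most $2\ln R+O(1)$. The scales not yet counted lie in $[r_*,r_1]$. By (10), they have measure at most $\ln R+O(1)$.

If $n_1=0$, use $-\alpha\le m$ on these scales. The integral is then at most $m\ln R+O(1)$.

If $n_1\ge1$, let $r_-$ be the lower endpoint of the lowest of the $n_1$ bands. Let $n_2\ge1$ be the number of poles of modulus at most $r_-$. Any two bands of equal slope are separated by a pole, so $n_2+n_1-1\le m$.

The uncounted scales lie below $r_-$, where $-\alpha\le n_2$. If $n_2=1$, then no zero has modulus at most $r_-$. The single pole then has modulus exactly $r_-$, and $\alpha=0$ below it. So $-\alpha\le2(n_2-1)$ on the uncounted scales for every $n_2\ge1$. The integral is therefore at most
$$2(n_1+n_2-1)\ln R+O(1)\le2m\ln R+O(1).$$

In both cases $\Psi(r_*)\lesssim R^{2m}$. Comparing with (9), we obtain
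$$K^2r_*^3\lesssim D^{2m}\qquad\text{and}\qquad K^2r_*^3\lesssim(Kr_*^2)^{-2m}.$$
Inserting $r_*\ge1/(D\sqrt K)$ into the first inequality gives $D^{2m+3}\gtrsim\sqrt K$. Inserting $r_*\ge1/T$ into the first gives $T^3D^{2m}\gtrsim K^2$, and into the second gives $T^{4m+3}\gtrsim K^{2m+2}$. This proves (6).

*Step 7): Achievability.* Take $\rho=\min\{D^2,K^{2/(4m+3)}\}$, which satisfies (4). Take $\ell$ to be a sufficiently large constant. Proposition 1 gives $V_r\le1/K$, $V_j\le c^2$ and $V_x\lesssim D^2$. Moreover,
$$\sum_t|\chi[t]|\lesssim(K^2/\rho^m)^{1/3}=\max\big\{(K^2/D^{2m})^{1/3},\ K^{\frac{2m+2}{4m+3}}\big\}\le T.\qquad∎$$

**Proof of Theorem 3.** Part (i) adapts the Fourier method for optimal matching [19]; a bound of the same kind appears in [10]. Assume that $D<\infty$.

Let $\xi_n=\bar a-s_n^\circ$, let $\eta_n\ge0$ be the unused service in (1), and put $v_n=a_n-\bar a+\eta_n$. Then
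$$q_n[t+1]-q_n[t]=\xi_n[t]+v_n[t]-u_n[t]+u_{n-1}[t].\tag{13}$$
A bar over an expression will denote its expected average over users and over slots $t<L$, where $L\to\infty$.

Queues have bounded increments, so $D<\infty$ implies $\mathbb Eq_n[L]^3=O(L)$. Hence $\mathbb Eq_n[L]^2=o(L)$. Summing (13) gives $\overline v=o(1)$, and strong concavity then gives
$$p\,\overline\eta+\tfrac\phi2\,\overline{(a-\bar a)^2}\le1/K+o(1).$$
Since $\eta_n$ is bounded, we conclude that
$$\overline{v^2}\lesssim1/K+o(1).\tag{14}$$

Now treat time as cyclic modulo $L$, absorbing the term $q_n[L]$ into $v_n[L-1]$. This preserves (13) and (14). Let $Z$ be the space–time convolution of $\xi$ with Fourier multiplier
$$\big((1+D)^2|e^{i\omega}-1|^2+\lambda+1/K\big)^{-1},$$
and let $I$ be the average of this multiplier. Then $\overline{Z\xi}=\sigma^2I$. Writing $\Delta$ and $\nabla$ for differences in time and space, we also have
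$$(1+D)^2\,\overline{(\Delta Z)^2}+\overline{(\nabla Z)^2}+\overline{Z^2}/K=\sigma^2I.$$

Multiply (13) by $Z$, sum by parts, and apply Cauchy–Schwarz with (14) and $|u_n|\le c$. This gives $\sigma^2I\lesssim\sigma\sqrt I+o(1)$, so $I\lesssim1$. Integrating over $\omega$ in the limit $L\to\infty$, we find
$$1+D\gtrsim\big\langle(\lambda+1/K)^{-1/2}\big\rangle\gtrsim\frac{\sqrt K}N+\sum_{1\le l\le N/2}\frac1{l+N/\sqrt K}.$$
The sum is at least $\ln\min\{N,\sqrt K\}-O(1)$. Since $\sqrt K/N+\ln\min\{N,\sqrt K\}\ge\ln\sqrt K$, part (i) follows.

For (ii), bias the two channel values so that the mean changes by a large constant multiple of $K^{-1/2}$. By Chebyshev's inequality, $a_n[t]$ distinguishes the biased ring from the test ring with error probability at most $1/4$ under each. But $a_n[t]$ depends on at most $(t+1)(2t+1)$ samples, each with relative entropy $O(1/K)$. Pinsker's inequality gives $t\gtrsim\sqrt K$. ∎

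**Proof of Theorem 4.** Fix a user $n_0$, a slot $t_0$ and a large integer $\Lambda$. Compare two runs that differ only in the sign of $\xi:=\xi_{n_0}[t_0]$.

*Step 1): Influence spreads diffusively.* For $t>t_0$, the difference of the queue vectors obeys $\delta[t+1]=R_t(I-B_t)\delta[t]$. Here $R_t$ is diagonal with entries in $[0,1]$, and comes from the projection in (1). The matrix $B_t$ is a weighted ring Laplacian plus a nonnegative diagonal matrix, formed from secant slopes of $\varphi$ and $\psi$. Thus $0\preceq B_t\preceq\frac32I$, and for every vector $y$,
$$\|(I-B_t)y\|^2\le\|y\|^2-\tfrac13\|B_ty\|^2.$$

We use exponential weights, as in Davies [20]. Let $E=\operatorname{diag}(e^{\operatorname{dist}(n,n_0)/\sqrt\Lambda})$. Then
$$E(I-B_t)E^{-1}=I-B_t+\Omega_t+O(1/\Lambda)$$
in operator norm, where $\Omega_t$ is antisymmetric with norm $O(\Lambda^{-1/2})$. Since $y^\top\Omega_ty=0$,
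$$\|(I-B_t+\Omega_t)y\|^2\le\|y\|^2-\tfrac13\|B_ty\|^2+2\|B_ty\|\|\Omega_ty\|+\|\Omega_ty\|^2\le(1+O(1/\Lambda))\|y\|^2.$$
Also $R_t$ commutes with $E$. It follows that
$$|\delta_n[t_0+\tau]|\lesssim e^{-\operatorname{dist}(n,n_0)/\sqrt\Lambda}\qquad(1\le\tau\le\Lambda).$$
By (13), the change in $v_n[t_0+\tau]$ obeys the same bound for $0\le\tau<\Lambda$.

*Step 2): Conservation.* Define
$$Q_\tau(n)=\mathbb E\{q_n[t_0+\tau]\,\xi\}/\sigma^2,\qquad P_\tau(n)=\mathbb E\{v_n[t_0+\tau]\,\xi\}/\sigma^2.$$
Summing (13) gives, for $1\le\tau\le\Lambda$,
$$\sum_nQ_\tau(n)=1+\sum_{0\le\tau'<\tau}\sum_nP_{\tau'}(n).$$
By Step 1, the users farther than a large multiple of $\sqrt\Lambda\ln\Lambda$ from $n_0$ contribute at most $1/2$ to this identity. Apply Cauchy–Schwarz to the other users and sum over $\tau$. We get
$$\frac{\sqrt\Lambda}{\ln\Lambda}\lesssim\sum_{\tau=1}^{\Lambda}\sum_nQ_\tau(n)^2+\Lambda^2\sum_{\tau=0}^{\Lambda-1}\sum_nP_\tau(n)^2.$$

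Average over $n_0$ and $t_0$. Bessel's inequality and (14) bound the right side by $O(D^2+\Lambda^2/K)$. Taking $\Lambda$ to be a small multiple of $(K/\ln K)^{2/3}$ gives $D^2\gtrsim K^{1/3}/\ln^{4/3}K$. ∎

## 5. EXTENSION TO GENERAL TOPOLOGIES

Replace the ring by any connected graph on the $N$ users. Suppose that up to $c$ units of service can be shifted along each edge, provided the resulting rates are nonnegative. Keep the other assumptions of Section 3.

**Corollary 1.** *Theorem 1 holds on every such graph, with constants independent of the graph, if weights may travel three hops per slot.*

*Proof.* We use Sekanina's ordering [21]. Traverse a rooted spanning tree in depth-first order. List each vertex of even depth on its first visit and each vertex of odd depth on its last visit. Cyclically consecutive vertices of this list are at most three steps apart on the tour, and the tour uses each tree edge twice.

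Run Algorithm 1 on this cyclic order with $c/2$ in place of $c$. Route each shift along its segment of the tour. Intermediate users see no net change, and each edge carries at most $c$. ∎

The lower bounds of Section 4 are for rings. Better connected graphs may allow smaller exponents.

## 6. CONCLUSION

On large resource-sharing rings, momentum improves steady-state performance as well as transients. For linear rules with $m$ registers, the three inequalities (6) describe exactly what can be achieved. Logarithmically many registers bring delay and convergence time within polylogarithmic factors of the limits for all local policies.

We leave open the gap between $\log K$ and $\log^3K$, the corresponding frontier for the discontinuous MaxWeight scheduler, and the case in which an optimal default schedule must itself be learned.

## APPENDIX

## A. PROOF OF PROPOSITION 1

All constants in this appendix are absolute. We use $m+1\le\ell$, $g=\ell^{-7}/\rho$ and $\gamma_m/\rho\le\nu\le\gamma_m$.

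*Step 1): The admission loop.* The choice of $\kappa_1$ and $\kappa_2$ gives
$$A(z)=\frac{(z-\mu)^3}{(z-1)(z-\mu^3)}.$$
Indeed, after clearing denominators, both sides are monic cubics that agree at $z=0$, $1$ and $\mu^3$. Expanding in powers of $z-\mu$,
$$\frac z{A(z)}=\frac z{z-\mu}+O(\nu)\frac z{(z-\mu)^2}+O(\nu^2)\frac z{(z-\mu)^3}.$$
Hence $|\chi[t]|\lesssim(1+\nu t)^2\mu^t\lesssim e^{-\nu t/2}$. On $z=e^{i\omega}$ with $0<\omega\le\pi$,
$$|A|\asymp(\omega+\nu)^2/\omega,\qquad|M|\lesssim\nu^2/\omega.\tag{15}$$

*Step 2): Damping and stability.* For $\omega\ge\pi/2$ we have $|z-1|\ge\sqrt2$, $|F|\le2f$ and $|M|\lesssim\nu^2$. So $|A+\lambda F|\ge1$ when $\ell_0$ is large.

For $0<\omega\le\pi/2$ and $0\le\gamma\le1$,
$$z^{-1/2}\frac z{z-1+\gamma}=\frac1{\gamma\cos(\omega/2)+i(2-\gamma)\sin(\omega/2)}.$$
This has modulus $\asymp1/(\omega+\gamma)$ and real part $\asymp\gamma/(\omega+\gamma)^2$. The case $\gamma=1$ is the constant filter. Also $z^{-1/2}(z-1)$ is purely imaginary. Therefore $\operatorname{Re}(z^{-1/2}A)\ge0$ and $P:=\operatorname{Re}(z^{-1/2}F)>0$.

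Put $F_0=g/\gamma_m=f\rho^m$. Recalling that $f=g/\gamma_0$, we obtain the following bounds in three frequency ranges:
$$\begin{array}{lll}\omega\le\gamma_m:&|F|\asymp F_0,&P\asymp F_0;\\[2pt]\gamma_i\le\omega\le\gamma_{i-1}\ \ (1\le i\le m):&|F|\lesssim\ell g/\omega,&P\gtrsim g(\gamma_i/\omega^2+1/\gamma_{i-1});\\[2pt]\gamma_0\le\omega\le\pi/2:&|F|\lesssim f+\ell g/\omega,&P\gtrsim f.\end{array}\tag{16}$$

Let $\theta=P/|F|$, $k_*=(|A|/|F|)^{1/2}$ and $y=\sqrt\lambda$. The quantity $|A+\lambda F|$ is at least $\lambda P$, and also at least $\big||A|-\lambda|F|\big|$. Hence
$$|A+\lambda F|\gtrsim|F|\big(|y^2-k_*^2|+\theta y^2\big)\gtrsim|F|\,(y+k_*)\big(|y-k_*|+\theta k_*\big)>0.\tag{17}$$

The characteristic polynomial is
$$(A+\lambda F)(z-1)(z-\mu^3)\prod_{i=1}^m(z-1+\gamma_i).$$
It is monic of degree $m+3$, and for $\lambda=0$ its roots lie in the open unit disc. Its value at $z=1$ is $\nu^3\prod_{i=1}^m\gamma_i>0$. By the bounds above, it has no other root on the unit circle for any $\lambda\in[0,4]$. Continuity of the roots in $\lambda$ proves stability. The stated values at $z=1$ follow from the pole of $M$ there.

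*Step 3): Averaging over modes.* Fix $\omega\le\pi/2$. If $\omega\le\gamma_m$ or $\omega\ge\ell\gamma_0$, then (16) gives $\theta\gtrsim1$. Otherwise $|A|\lesssim\ell^{-4}$ and $|F|\gtrsim\ell^{-2}$, so $k_*\le1$. In either case there is a $k_0\in[0,\pi]$ such that
$$|y-k_*|+\theta k_*\gtrsim|k-k_0|+\theta k_*\qquad(0\le k\le\pi).$$
In the first case take $k_0=0$. In the second, let $2\sin(k_0/2)=k_*$.

The mode average of $(|k-k_0|+\theta k_*)^{-2}$ is $O\big(1/(\theta k_*)+1/(N\theta^2k_*^2)\big)$. Define $X$ and $J$ as in the proof of Theorem 2, now averaging over the $N$ modes. Then (17) gives
$$J\lesssim\bar J:=\frac1{\theta k_*}=\frac{|F|^{3/2}}{|A|^{1/2}P},\qquad X\lesssim\bar X:=\frac{|F|^{1/2}}{|A|^{3/2}P},$$
provided that $N\gtrsim\bar J$. In the three ranges of (16), these quantities satisfy
$$\begin{array}{lll}\omega\le\gamma_m:&\bar X\asymp F_0^{-1/2}|A|^{-3/2},&\bar J\asymp(F_0/|A|)^{1/2};\\[4pt]\gamma_i\le\omega\le\gamma_{i-1}:&\bar X\lesssim\dfrac{(\ell/g)^{1/2}}{\gamma_i+\omega^2/\gamma_{i-1}},&\bar J\lesssim\dfrac{\ell^{3/2}g^{1/2}}{\gamma_i+\omega^2/\gamma_{i-1}};\\[10pt]\gamma_0\le\omega\le\pi/2:&\bar X\lesssim(\ell/f)^{1/2}\omega^{-3/2},&\bar J\lesssim(f/\omega)^{1/2}+\dfrac{(\ell g)^{3/2}}{f\omega^2}.\end{array}$$
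In particular,
$$\bar J\lesssim(F_0/\nu)^{1/2}+\ell^{3/2}g^{1/2}/\gamma_m\lesssim\ell^3\rho^{m+1}\le N,$$
so the condition on $N$ holds at every frequency.

*Step 4): Integrating over frequency.* By Parseval's identity, $V_x$, $V_j$ and $V_r$ are the averages over $\omega\in(0,\pi]$ of $X$, $J$ and $|M|^2X$. On $[\pi/2,\pi]$ we have $X\le1$ and $J\lesssim f^2$. For each of the $m$ middle ranges,
$$\int_0^\infty\frac{d\omega}{\gamma_i+\omega^2/\gamma_{i-1}}=\frac\pi2\sqrt\rho.$$
Using (15) in the lowest range, we obtain
$$V_x\lesssim(F_0\nu)^{-1/2}+m(\ell\rho/g)^{1/2}+(\ell/g)^{1/2}+1\lesssim\ell^5\rho,$$
$$V_j\lesssim g^{1/2}+m\ell^{3/2}(g\rho)^{1/2}+f^{1/2}+\ell^{3/2}g^{1/2}\lesssim1/\ell.$$
Finally, $X\lesssim(\ell/g)^{1/2}/\gamma_m$ for all $\omega\ge\gamma_m$. Therefore
$$V_r\lesssim\frac{\nu^4}{F_0^{1/2}}\int_0^\infty\frac{\omega^{-1/2}\,d\omega}{(\omega+\nu)^3}+\frac{\nu^4(\ell/g)^{1/2}}{\gamma_m^2}\lesssim\frac{\ell^{1/2}\nu^{3/2}}{F_0^{1/2}}=\frac1{\ell^6K}.\qquad∎$$
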